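# A mathematical theory of super-resolution under unknown phase aberrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp resolution limits for point sources are known when the transfer function of the instrument is given. We consider a single incoherent image of positive point sources in the plane, formed by a circular pupil with an unknown phase aberration.

Our main result is a self-calibration inequality. It concerns at most $n$ sources in a bounded field and polynomial aberrations of bounded degree and size, where all the bounds are arbitrary. Up to a translation, the image determines both the Fourier data of the sources and the transfer function with Lipschitz stability. The constant is not explicit, but it is independent of the separation and amplitudes of the sources. In this setting the resolution limits for number detection and for location recovery up to translation therefore have the orders
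$$\frac1\Omega\Big(\frac{\sigma}{m_{\min}}\Big)^{\frac1{2n-2}}\quad\text{and}\quad\frac1\Omega\Big(\frac{\sigma}{m_{\min}}\Big)^{\frac1{2n-1}},$$
as for a calibrated instrument. Here $\Omega$ is the cutoff frequency and $m_{\min}/\sigma\ge1$ is the signal-to-noise ratio.

We also prove that a noiseless image determines finitely many positive sources, up to translation, through every $C^2$ phase aberration. In contrast, an unknown variation of the pupil's transmission can make one source look exactly like two.

## 1. Introduction

An instrument with cutoff frequency $\Omega$ blurs details below the Rayleigh length, which is of order $\pi/\Omega$. Point sources can still be resolved at much smaller distances when the noise is weak. Liu and Ammari [1] gave explicit separations above which $n$ sources on a line can be counted and located, and they found the exact two-point limit in every dimension. They also emphasized that a meaningful resolution limit must account for aberrations. Their model does so by placing aberrations and noise in one bounded error term.

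In this paper the aberration is instead a second unknown, to be determined from the same image as the sources.

### 1.1 Resolution limit and aberrations

Let $\mathbb D$ be the closed unit disc, which represents the pupil. A phase aberration is a function $\phi:\mathbb D\to\mathbb R$. The corresponding optical transfer function is [2]
$$H_\phi(\omega)=\frac1\pi\int_{|v\pm\omega/\Omega|\le1}e^{i\phi(v+\omega/\Omega)-i\phi(v-\omega/\Omega)}\,dv,\qquad\omega\in\mathbb R^2,\ |\omega|\le\Omega .$$
For sources $\mu=\sum_{j=1}^na_j\delta_{y_j}$ with $a_j>0$ and $y_j\in\mathbb R^2$, the measurement is
$$\mathbf Y(\omega)=H_\phi(\omega)\,\mathcal F[\mu](\omega)+\mathbf W(\omega),\qquad|\mathbf W(\omega)|<\sigma,\quad|\omega|\le\Omega,\tag{1.1}$$
where $\mathcal F[\mu](\omega)=\sum_ja_je^{iy_j\cdot\omega}$. We put $m_{\min}=\min_ja_j$ and $d_{\min}=\min_{j\ne l}|y_j-y_l|$.

Some ambiguities are unavoidable. The function $H_\phi$ is unchanged if we add a constant to $\phi$ or replace $\phi$ by its *twin* $\phi^*(u)=-\phi(-u)$. Adding a linear function to $\phi$ has the same effect as translating $\mu$.

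If the aberration is counted as noise, an uncertainty $\epsilon$ in the transfer function leads to a resolution bound no better than a multiple of $\epsilon^{1/(2n-2)}/\Omega$, however bright the sources are. This barrier could conceivably be real. A tight cluster of $n$ sources may differ from a cluster of $n-1$ sources only by a small smooth factor in the data, and a change of aberration might imitate that factor. Uniqueness for exact data would not settle the matter, since an imitation to leading order could already worsen the exponent.

### 1.2 Previous mathematical contributions

For a known transfer function, the stability theory goes back to Donoho [3]. Sharp minimax errors for colliding sources were obtained in [4]. The exponents $\frac1{2n-2}$ and $\frac1{2n-1}$ were established in several dimensions in [5], and for positive sources in [6]. Recent refinements appear in [7, 8].

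For an unknown point spread function, the lifting methods of [9, 10] assume that it belongs to a known random subspace. Debarnot and Weiss [11] allow deterministic subspaces and use isolated sources for calibration. Neither type of result covers a cluster seen through (1.1). Lian, Zhu and Cao [12] study quantum limits for two sources and point out that different separations and point spread functions can give the same image.

In optics, aberrations are commonly estimated from several images with known added phases [13]. For a single point source, Foley and Butts [14] proved uniqueness up to the twin for the nine lowest Zernike polynomials. Lane and Bates [15] introduced analytic continuation into multi-dimensional blind deconvolution. Jennison's closure phase [16] cancels aberrations exactly for an array of separate apertures. Martinache's kernel phase [17] does so for a filled aperture, to first order in a small aberration. We know of no earlier sharp resolution estimate for (1.1) with unknown $\phi$.

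### 1.3 Main contributions

The main contribution is Theorem 3.1. For at most $n$ positive sources in a bounded field, and polynomial aberrations of bounded degree and size, it gives a translation $t$ such that
$$\big\|\mathcal F[\mu]-e^{it\cdot\omega}\mathcal F[\hat\mu]\big\|\le C\,\big\|H_\phi\mathcal F[\mu]-H_\psi\mathcal F[\hat\mu]\big\| .$$
Here and below, $\|\cdot\|$ is the supremum norm on the band, or on $\mathbb D$ for aberrations. Polynomial aberrations are the usual finite Zernike expansions. They need not be small or generic, and the sources may collide or fade in any manner.

In this setting an unknown aberration thus costs at most a constant factor in the signal-to-noise ratio. Theorems 4.2 and 4.3 deduce matching upper and lower bounds for both resolution limits.

The second contribution is a pair of identities which cancel every $C^2$ aberration exactly (Theorem 2.1). One of them acts as a closure phase for the filled disc. They use only the center and the edge of the band, whose role in two-point resolution was observed in [1].

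The constant $C$ comes from a compactness argument and may depend on the degree of the aberration. We do not obtain sharp $n$-source rates for general $C^2$ aberrations, and we make no claim about computational cost.

### 1.4 Organization of the paper

Section 2 derives the identities. Section 3 proves the self-calibration inequality, and Section 4 applies it to the resolution limits. Section 5 treats two sources. The Appendix proves an asymptotic formula.

By rescaling, we take $\Omega=2$ throughout Sections 2 and 3 and in all proofs.

## 2. Aberration-free identities

Write $e_s=(\cos s,\sin s)$ and $e_s^\perp=(-\sin s,\cos s)$, and use polar coordinates $\omega=\rho e_s$. Let $\phi_o$ and $\phi_e$ be the odd and even parts of $\phi$, so that $\phi^*=\phi_o-\phi_e$. For functions $f(u)$ and $B(u,u')$, define
$$\Delta f(u,u')=f(u)-f(u'),\qquad B^*(u,u')=B(-u',-u),$$
$$\mathcal H[B](\omega)=\frac1\pi\int_{|v\pm\omega/2|\le1}B\Big(v+\frac\omega2,v-\frac\omega2\Big)dv .$$
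We have $\mathcal H[B^*]=\mathcal H[B]$ and $(\Delta\phi)^*=\Delta\phi^*$. Hence
$$H_\phi=\mathcal H[e^{i\Delta\phi}]=\mathcal H[e^{i\Delta\phi_o}\cos\Delta\phi_e],\qquad H_{\phi+t\cdot u}=e^{it\cdot\omega}H_\phi.\tag{2.1}$$
By the second relation, we can always move the centroid of $\mu$ to the origin. We then call $\mu$ *centered*.

### 2.1 Statement of the identities

Let $L=\partial_s^2-10\,\partial_\rho$, evaluated at $\rho=2$ with a one-sided radial derivative.

**Theorem 2.1.** *Let $\phi\in C^2(\mathbb D)$ be real, and let $\mu$ be a centered finite sum of positive sources with total mass $M$. Put $Y=H_\phi\mathcal F[\mu]$ and $V=Y/H_0$. Then $V$ extends continuously to $|\omega|=2$, and*
$$M^{-1}\operatorname{Im}Y(\rho e_s)=\rho\,c_0(s)+\rho^2c(s)+o(\rho^2)\qquad(\rho\to0^+)$$
*with $c\in C^3$. On the circle $|\omega|=2$,*
$$|\mathcal F[\mu]|=|V|,\tag{2.2}$$
*and, wherever $V\ne0$,*
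$$L\arg\mathcal F[\mu]=L\arg V-2\pi\,(c'''+4c')\Big(s-\frac\pi2\Big).\tag{2.3}$$

The right-hand sides depend only on the image. They are enough to identify the sources.

**Corollary 2.2.** *Let $\phi,\psi\in C^2(\mathbb D)$ be real, and let $\mu,\hat\mu$ be nonzero finite sums of positive sources. If $H_\phi\mathcal F[\mu]=H_\psi\mathcal F[\hat\mu]$ on the band, then $\hat\mu$ is a translate of $\mu$.*

### 2.2 Proof of Theorem 2.1

Put $f_0(s)=\phi_o(e_s)$, $f_1(s)=e_s\cdot\nabla\phi_o(e_s)$ and $h=f_1-\frac12f_0''$.

**Step 1: the edge of the band.** Let $\omega=2(1-\epsilon)e_s$ and $v=ae_s+be_s^\perp$. The domain of integration is the lens $|a|\le\sqrt{1-b^2}-1+\epsilon$. On it we have $a=O(\epsilon)$ and $b^2\le2\epsilon$, and the mean of $b^2$ is $\frac25\epsilon+O(\epsilon^2)$. Taylor's formula gives
$$\Delta\phi_o=\phi_o(\tfrac\omega2+v)+\phi_o(\tfrac\omega2-v)=2f_0-2\epsilon f_1+b^2(f_0''+f_1)+o(\epsilon),$$
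$$\Delta\phi_e=\phi_e(\tfrac\omega2+v)-\phi_e(\tfrac\omega2-v)=O(\sqrt\epsilon).$$
By (2.1), $H_\phi/H_0$ is the mean of $e^{i\Delta\phi_o}\cos\Delta\phi_e$ over the lens. The cosine is real and equals $1+O(\epsilon)$. Thus $H_\phi/H_0\to e^{2if_0}$ uniformly, which proves (2.2), and
$$\arg(H_\phi/H_0)=2f_0+\epsilon\big(\tfrac25f_0''-\tfrac85f_1\big)+o(\epsilon).$$
Since $\rho=2-2\epsilon$, it follows that
$$L\arg(H_\phi/H_0)=-8h.\tag{2.4}$$

**Step 2: the center of the band.** As $\rho\to0$, we have $\sin\Delta\phi=\rho\,e_s\cdot\nabla\phi(v)+o(\rho^2)$ uniformly. The radius of the lens in direction $e_\tau$ is $1-\frac\rho2|\cos(\tau-s)|+O(\rho^2)$. Since $\mu$ is centered, $\operatorname{Im}Y=M\operatorname{Im}H_\phi+O(\rho^3)$. The asserted expansion therefore holds with
$$c(s)=-\frac1{2\pi}\int_0^{2\pi}|\cos(\tau-s)|\;e_s\cdot\nabla\phi(e_\tau)\,d\tau .$$
Here
$$e_s\cdot\nabla\phi(e_\tau)=\cos(\tau-s)\,e_\tau\cdot\nabla\phi(e_\tau)-\sin(\tau-s)\,\partial_\tau\phi(e_\tau).$$
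Let $\gamma(\tau)=|\cos\tau|\cos\tau$, so that $\gamma'=-2|\cos\tau|\sin\tau$. We integrate the second term by parts. The even part of $\phi$ drops out because $\gamma(\tau+\pi)=-\gamma(\tau)$. We obtain
$$c(s)=-\frac1{2\pi}\int_0^{2\pi}\gamma(s-\tau)h(\tau)\,d\tau .$$

**Step 3: elimination.** In the sense of distributions, $\gamma'''+4\gamma'=4\delta_{-\pi/2}-4\delta_{\pi/2}$. Since $h$ is continuous and $h(s+\pi)=-h(s)$, we get $c\in C^3$ and
$$(c'''+4c')(s)=-\frac4\pi\,h\Big(s+\frac\pi2\Big).$$
Together with (2.4), this proves (2.3). ∎

### 2.3 Proof of Corollary 2.2

We first record an independence property, which is used again in Section 3.

**Lemma 2.3.** *Let $y_j\in\mathbb R^2$ be finitely many distinct points, and let $P_j$ be trigonometric polynomials. If $\sum_jP_j(s)e^{2iy_j\cdot e_s}\equiv0$, then every $P_j$ vanishes.*

*Proof.* Fix $s$ so that the numbers $y_j\cdot e_s^\perp$ are distinct, and continue the identity to $s-i\tau$ with $\tau\to+\infty$. The $j$-th exponential has modulus $\exp(2y_j\cdot e_s^\perp\sinh\tau)$. A nonzero $P_j$ has modulus comparable to $e^{l\tau}$ for some integer $l$. If any term were nonzero, one term would dominate all the others. ∎

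*Proof of Corollary 2.2.* Center both measures, and put $F=\mathcal F[\mu]$ and $G=\mathcal F[\hat\mu]$. Then $F(0)=G(0)$. By (2.2) and Lemma 2.3, $|F|^2=|G|^2$ on all of $\mathbb R^2$. Thus $\log(F/G)$ is purely imaginary, and (2.3) gives $L\log(F/G)=0$ away from the zeros of $F$.

Order $\mathbb R^2$ lexicographically and factor out the lowest terms:
$$F=ae^{iy\cdot\omega}F_1,\qquad G=\hat ae^{i\hat y\cdot\omega}G_1 .$$
Both $F_1$ and $G_1$ equal $1$ plus exponentials with positive exponents. Since $L(\xi\cdot\omega)=-12\,\xi\cdot e_s$, we have on the circle
$$G_1^2\big(F_1LF_1-(\partial_sF_1)^2\big)-F_1^2\big(G_1LG_1-(\partial_sG_1)^2\big)=12i\,(y-\hat y)\cdot e_s\,F_1^2G_1^2 .$$
By Lemma 2.3 we may compare the coefficients of each exponential. The exponent $0$ gives $y=\hat y$.

Suppose that $F_1-G_1$ is nonzero, with lowest term $\lambda e^{i\xi\cdot\omega}$. Then $\xi\ne0$, and the coefficient of $e^{i\xi\cdot\omega}$ on the left is
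$$-\lambda\big(4(\xi\cdot e_s^\perp)^2+12i\,\xi\cdot e_s\big)\not\equiv0 .$$
This is a contradiction. Hence $F_1=G_1$, and $F(0)=G(0)$ gives $F=G$. ∎

## 3. The self-calibration inequality

### 3.1 Statement of the inequality

Fix integers $n,q\ge1$ and numbers $K,R>0$. We use the following classes.

- $\mathcal A(q,K)$ consists of the real polynomials $\phi$ of degree at most $q$ with $\|\phi\|\le K$.
- $\mathcal M(n,R)$ consists of the nonzero positive measures with at most $n$ support points, all in $|y|\le R/\Omega$.

**Theorem 3.1.** *There is a constant $C=C(n,q,K,R)$ with the following property. Let $\mu,\hat\mu\in\mathcal M(n,R)$ and $\phi,\psi\in\mathcal A(q,K)$. Let $M$ be the mass of $\mu$, and let $t$ be the centroid of $\mu$ minus that of $\hat\mu$. Then*
$$\big\|\mathcal F[\mu]-e^{it\cdot\omega}\mathcal F[\hat\mu]\big\|+M\big\|H_\phi-e^{-it\cdot\omega}H_\psi\big\|\le C\,\big\|H_\phi\mathcal F[\mu]-H_\psi\mathcal F[\hat\mu]\big\| .$$

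The proof rescales a sequence of counterexamples, as is done for colliding atoms in mixture estimation [18]. In the limit, an infinitesimal change of aberration multiplies $H_\phi$ by a polynomial. The central step, Proposition 3.7, shows that only a translation can do this.

In the rest of this section, all aberrations vanish at the origin. The *top form* of a nonzero polynomial is its homogeneous part of highest degree. An *exponential polynomial* is a finite sum $\sum_jT_j(\omega)e^{iy_j\cdot\omega}$ with polynomials $T_j$ and points $y_j\in\mathbb R^2$.

### 3.2 Auxiliary lemmas

**Lemma 3.2.** *Let $\nu_k$ be nonzero signed measures, each with at most $2n$ support points in a fixed disc. Then a subsequence of $\mathcal F[\nu_k]/\|\mathcal F[\nu_k]\|$ converges locally uniformly in $\mathbb C^2$ to an exponential polynomial. In particular, each moment of such a measure $\nu$ is bounded by $C\|\mathcal F[\nu]\|$, where $C$ depends only on $n$, the disc and the order of the moment.*

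*Proof.* Add points of zero weight so that there are $2n$ points $y_{k,j}$, and assume that they converge. For $l=1,2$, the function $N_k=\mathcal F[\nu_k]$ solves the ordinary differential equation $\prod_j(\partial_l-i(y_{k,j})_l)N_k=0$. Hence
$$N_k(\omega)=\sum_{0\le a,b<2n}\partial_1^a\partial_2^bN_k(0)\;U_{k,a}^{(1)}(\omega_1)\,U_{k,b}^{(2)}(\omega_2),$$
where the $U^{(l)}_{k,a}$ are the solutions whose initial data are the unit vectors. These converge locally uniformly to the corresponding solutions of the limiting equations.

Divide by the largest modulus of the coefficients. A subsequence then converges to a nonzero exponential polynomial, which has positive norm on the band. This proves the first claim. The second follows by contradiction, since moments are derivatives at $0$ up to powers of $i$. ∎

We next continue the transfer function past the cutoff. Let $B$ be entire on $\mathbb C^2\times\mathbb C^2$, and let $\omega=2\cos\alpha\,e_s$ with $0\le\alpha\le\frac\pi2$. With $v=ae_s+\sin\beta\,e_s^\perp$, we have
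$$\mathcal H[B](\omega)=\frac1\pi\int_{-\alpha}^{\alpha}\cos\beta\int_{\cos\alpha-\cos\beta}^{\cos\beta-\cos\alpha}B\Big(v+\frac\omega2,v-\frac\omega2\Big)\,da\,d\beta.\tag{3.1}$$
The right-hand side is entire in $(\alpha,s)$.

**Lemma 3.3.** *If $B$ is entire and $\mathcal H[B]=0$ on the band, then*
$$\int_{\mathbb D}(B+B^*)(\omega+u,u)\,du=0\qquad\text{for all }\omega\in\mathbb C^2 .$$

*Proof.* The right-hand side of (3.1) vanishes for all $\alpha$. The integrand of its $\beta$-integral is $2\pi$-periodic in both $\alpha$ and $\beta$. Comparing $\alpha$ with $\alpha+2\pi$, we see that the integral over $0\le\beta\le2\pi$ vanishes.

Take $\alpha$ real. Let $U(a,b)$ be a primitive in $a$ of $B(v+\frac\omega2,v-\frac\omega2)$, where $v=ae_s+be_s^\perp$. Substitute $\beta\mapsto\pi-\beta$ in the term coming from the lower limit. We get
$$\sum_\pm\int_0^{2\pi}U(\cos\beta\pm\cos\alpha,\sin\beta)\cos\beta\,d\beta=0 .$$
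By Green's theorem, this says that $\int_{\mathbb D}\big(B(u+\omega,u)+B(u,u-\omega)\big)du=0$. Replace $u$ by $-u$ in the second term and continue analytically in $\omega$. ∎

Fix a unit vector $\theta\in\mathbb R^2$. For a real polynomial $\phi$ and large $r>0$, let $S_+^\phi(r)$ and $S_-^\phi(r)$ be the maximum and minimum of $\phi(r\theta+u)-\phi(u)$ over $u\in\mathbb D$. If $\phi-\psi$ has top form $\chi_N$ of degree $N\ge1$, the definition gives
$$S_\pm^\phi(r)-S_\pm^\psi(r)=\chi_N(\theta)r^N+O(r^{N-1}).\tag{3.2}$$
The following stationary phase formula is proved in the Appendix.

**Lemma 3.4.** *Let the real polynomial $\phi$ have top form $\phi_q$ of degree $q\ge2$, with $\phi_q(\theta)\ne0$. Write $\nabla\phi_q(\theta)=\kappa p$ with $\kappa>0$ and $|p|=1$. Then $S_\pm=S^\phi_\pm$ are meromorphic at $r=\infty$ with real Laurent coefficients, and*
$$z:=\tfrac i2(S_+-S_-)\sim i\kappa r^{q-1}.$$
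*Let $B(r,u)$ be a polynomial of degree at most $\ell$ in $r$, and let $b(u)$ be the coefficient of $r^\ell$. As $r\to\infty$ along any complex ray,*
$$\int_{\mathbb D}B(r,u)e^{i\phi(r\theta+u)-i\phi(u)}du=\sqrt{2\pi}\,r^\ell\sum_\pm(\pm z)^{-3/2}e^{iS_\pm(r)}\big(b(\pm p)+o(1)\big),\tag{3.3}$$
*with principal branches of the powers.*

**Lemma 3.5.** *If $\phi,\psi$ are real polynomials vanishing at $0$ and $H_\phi=H_\psi$, then $\psi=\phi$ or $\psi=\phi^*$.*

*Proof.* Put $E_\phi(\omega)=\int_{\mathbb D}(e^{i\Delta\phi}+e^{i\Delta\phi^*})(\omega+u,u)\,du$. Lemma 3.3 gives $E_\phi=E_\psi$.

Choose $\theta$ outside the zeros of the top forms of all nonzero polynomials among $\phi,\psi,\phi_e,\psi_e,\phi-\psi,\phi-\psi^*$. After passing to twins, we may assume that each of $\phi_e,\psi_e$ either vanishes or has a top form that is positive at $\theta$.

Take a ray $\arg r=-\vartheta$, where $\vartheta>0$ is so small that $\operatorname{Re}(ir^j)>0$ for $1\le j\le\max(\deg\phi,\deg\psi)$. On this ray, (3.2) and (3.3) give
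$$\log|E_\phi(r\theta)|=\operatorname{Re}\big(iS_+^\phi(r)\big)+O(\log|r|).$$
For linear $\phi$ this holds trivially, and the same formula holds for $\psi$. If $\phi\ne\psi$, then (3.2) contradicts $E_\phi=E_\psi$. ∎

**Lemma 3.6.** *Let $\phi$ be a real polynomial and $X(u,u')$ a polynomial. Let $F=\mathcal F[\mu]$ with $\mu$ nonzero and finitely supported, and let $T$ be an exponential polynomial. If $\mathcal H[Xe^{i\Delta\phi}]F=H_\phi T$ on the band, then there is a polynomial $Q$ such that $T=QF$ and $\mathcal H[Xe^{i\Delta\phi}]=QH_\phi$.*

*Proof.* In (3.1), substitute $\beta=\alpha\beta'$ and $a=(\cos\beta-\cos\alpha)a'$, and expand in $\alpha$. This gives
$$\mathcal H[Xe^{i\Delta\phi}]=\frac{4\alpha^3}{3\pi}e^{2i\phi_o(e_s)}\Big(X(e_s,-e_s)+\sum_{l\ge1}\alpha^lP_l(s)\Big)\tag{3.4}$$
with trigonometric polynomials $P_l$. The case $X=1$ is the expansion of $H_\phi$. Hence $A=\mathcal H[Xe^{i\Delta\phi}]/H_\phi$ is analytic near $\alpha=0$, and its Taylor coefficients are trigonometric polynomials.

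Write $F=\sum_ja_je^{iy_j\cdot\omega}$ and $T=\sum_jT_je^{iy_j\cdot\omega}$ over a common set of distinct points, with $a_1\ne0$. Then
$$\sum_j(a_jA-T_j)e^{iy_j\cdot\omega}=0 .$$
If some $a_jA-T_j$ were nonzero, the lowest power of $\alpha$ occurring among them would contradict Lemma 2.3. So $A=T_1/a_1=:Q$ for small $\alpha$, and both identities follow by analyticity. ∎

### 3.3 Rigidity of the transfer function

Two kinds of infinitesimal change must be considered. When $\phi$ equals its twin, a change in the even part enters $H_\phi$ only quadratically. This produces the product term in case (B).

**Proposition 3.7.** *Let $\phi,\chi,f,g$ be real polynomials vanishing at $0$. Assume one of the following.*

- *(A) $\phi_e\ne0$ and $X=i\Delta\chi$.*
- *(B) $\phi,\chi$ are odd, $f,g$ are even, and $X=i\Delta\chi-\Delta f\,\Delta g$.*

*If $\mathcal H[Xe^{i\Delta\phi}]=QH_\phi$ for a polynomial $Q$, then $X=it\cdot(u-u')$ and $Q=it\cdot\omega$ for some $t\in\mathbb R^2$.*

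*Proof.* Let $N$ be the degree of $X(\omega,0)$, which is also the total degree of $X$. If $X=0$ or $N=1$, the conclusion is immediate. Suppose that $N\ge2$, and let $Z$ be the top form of $X(\omega,0)$. Thus $Z$ is the top form of $i\chi$ or of $-fg$.

In this proof $q$ denotes the exact degree of $\phi$. Steps 1–3 treat $q\ge2$, and Step 4 treats linear $\phi$. Our first aim is to prove
$$\deg(Q-Z)<N\tag{3.5}$$
and
$$\nabla Z\cdot\nabla\phi_q\equiv0.\tag{3.6}$$

**Step 1: large real frequencies.** Choose an open arc of unit vectors $\theta$ on which $\phi_q\ne0$. In case (A), replacing $(\phi,\chi)$ by $(\phi^*,\chi^*)$ preserves the hypothesis. In that case we may therefore also assume that the top form of $\phi_e$ is positive on the arc.

Fix $\theta$ in the arc, and put
$$I(r)=\int_{\mathbb D}\big(X(r\theta+u,u)-Q(r\theta)\big)e^{i\phi(r\theta+u)-i\phi(u)}du .$$
Starred quantities are defined in the same way from $X^*$ and $\phi^*$. Lemma 3.3, applied to $(X-Q(u-u'))e^{i\Delta\phi}$, gives
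$$I(r)+I^*(r)=0,\qquad r\in\mathbb C.\tag{3.7}$$
With $P(r)=X(r\theta,0)-Q(r\theta)$, the amplitude in $I$ is
$$P(r)+r^{N-1}\nabla Z(\theta)\cdot u+(\text{terms of degree at most }N-2\text{ in }r).$$
Let $\ell=\max(N-1,\deg P,\deg P^*)$, and let $b,b^*$ be the coefficients of $r^\ell$ in the two amplitudes. Note that $\kappa^*=\kappa$. As $r\to+\infty$, (3.3) and (3.7) yield
$$\sum_\pm e^{\mp3\pi i/4}\Big(b(\pm p)e^{iS_\pm}+b^*(\pm p^*)e^{iS_\pm^*}\Big)\longrightarrow0.\tag{3.8}$$

If a difference $S$ of two phases is unbounded, it has a nonconstant real polynomial part. The mean of $e^{iS}$ over $[r,2r]$ then tends to zero. Consequently, a coefficient in (3.8) vanishes whenever its phase differs from all the other phases by unbounded amounts.

In case (B), the starred and unstarred terms coincide, so $b(\pm p)=0$.

In case (A), the differences $S_+-S_-$ and $S_+^*-S_-^*$ tend to $+\infty$. By (3.2), so do $S_+-S_+^*$ and $S_--S_-^*$. The only difference that can be bounded is therefore $S_--S_+^*$. Hence $b(p)=b^*(-p^*)=0$, and also $b(-p)=0$ unless $S_--S_+^*$ is bounded.

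If $\ell\ge N$, then $b$ and $b^*$ are constants, not both zero. This is impossible in either case. So $\ell=N-1$ for every $\theta$ in the arc, which proves (3.5). Moreover,
$$b(u)=\text{const}+\nabla Z(\theta)\cdot u .$$

**Step 2: coinciding phases.** Suppose that we are in case (A) and that $S_--S_+^*$ is bounded. We show that $b(-p)=0$ still holds. Let $\Pi$ be the polynomial part of $S_-$, including its constant term. The function
$$J=e^{-i\Pi}I=-e^{-i\Pi}I^*$$
is entire and of finite order.

On a ray where $\operatorname{Re}(ir^{q-1})<0$, we have $e^{i(S_+-S_-)}\to0$. Formula (3.3) for $I$ then gives $J=O(|r|^\ell)$. On a ray where $\operatorname{Re}(ir^{q-1})>0$, we have $e^{i(S_-^*-S_+^*)}\to0$, and (3.3) for $I^*$ gives the same bound. This covers all but finitely many rays. By the Phragmén–Lindelöf principle in narrow sectors, $J$ is a polynomial.

On each ray where $ir^{q-1}$ is real and negative, (3.3) gives
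$$r^{-\ell}J(r)=\sqrt{2\pi}\,\kappa^{-3/2}|r|^{-3(q-1)/2}\big(b(-p)+o(1)\big).\tag{3.9}$$
Suppose that $b(-p)\ne0$. Then $J$ has degree $\ell-\frac32(q-1)$, so $q$ is odd. The rotation $r\mapsto e^{2\pi i/(q-1)}r$ permutes these rays. It multiplies the leading term of $r^{-\ell}J$ by $e^{-3\pi i}=-1$, but it leaves the leading term on the right of (3.9) unchanged. This is a contradiction.

Thus $b(p)=b(-p)=0$ in all cases, so $\nabla Z(\theta)\cdot p=0$ on the arc. This proves (3.6).

**Step 3: comparison with the edge of the band.** Letting $\alpha\to0$ in (3.4) gives
$$Q(2e_s)=X(e_s,-e_s)=2i\chi_o(e_s).$$
Use the coordinates $\zeta=\omega_1+i\omega_2$ and $\eta=\omega_1-i\omega_2$. Let $z_0$ be the coefficient of $\zeta^N$ in $Z$. By (3.5), the coefficient of $e^{iNs}$ on the left is $2^Nz_0$. On the right it is $2z_0$ for odd $N$ and $0$ for even $N$. Since $N\ge2$, we get $z_0=0$.

Let $c_1\zeta^{N-j}\eta^j$ and $c_2\zeta^{q-l}\eta^l$ be the nonzero terms of $Z$ and $\phi_q$ with the lowest powers of $\eta$. We have shown that $j\ge1$. Since $\phi_q$ is real, $l\le q/2$. In
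$$\nabla Z\cdot\nabla\phi_q=2\big(\partial_\zeta Z\,\partial_\eta\phi_q+\partial_\eta Z\,\partial_\zeta\phi_q\big),$$
the monomial containing $\eta^{j+l-1}$ has coefficient
$$2c_1c_2\big((N-j)l+j(q-l)\big)\ne0 .$$
This contradicts (3.6).

**Step 4: linear $\phi$.** We are now in case (B), and the hypothesis reduces to $\mathcal H[X]=QH_0$. Since $X^*=X$, Lemma 3.3 gives $Q(\omega)=\frac1\pi\int_{\mathbb D}X(\omega+u,u)\,du$. So (3.5) holds again.

Next take $\alpha=i\tau$ in (3.1), with $\tau>0$, and put $c=\cosh\tau$. We find that $Q(2ce_s)$ is the mean of $X(v+ce_s,v-ce_s)$, where $v=ae_s+ibe_s^\perp$, over the real region $|a|+\sqrt{1+b^2}\le c$. Divide by $(2c)^N$ and let $c\to\infty$. If $X_N$ is the top form of $X$, we obtain
$$Z(e_s)=\frac12\iint_{|a|+|b|\le1}X_N\Big(\frac{v+e_s}2,\frac{v-e_s}2\Big)da\,db.\tag{3.10}$$

Put $w=e^{is}$, $x=\frac12(1+a-b)$ and $y=\frac12(1+a+b)$. Then $(x,y)$ is uniformly distributed on $[0,1]^2$. In the coordinates $(\zeta,\eta)$, the two arguments of $X_N$ are $(xw,y/w)$ and $((x-1)w,(y-1)/w)$. Hence
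$$\Delta(\zeta^j\eta^l)=w^{j-l}D_{jl},\qquad D_{jl}=x^jy^l-(x-1)^j(y-1)^l .$$
Compare the coefficients in (3.10) of the highest power of $w$ that occurs in $Z(e_s)$.

- If $N$ is odd, we get $1=\iint_{[0,1]^2}D_{jl}=\frac2{(j+1)(l+1)}$ with $j+l=N\ge3$. This is false.
- If $N$ is even, we get $1=\iint_{[0,1]^2}D_{jl}D_{j'l'}$ with $j+l$ and $j'+l'$ even and positive. This is false, because both factors have modulus less than $1$ in the open square.

This completes the proof. ∎

### 3.4 Proof of Theorem 3.1

**Step 1: normalization.** Let $\delta=\|H_\phi\mathcal F[\mu]-H_\psi\mathcal F[\hat\mu]\|$. Evaluating at $\omega=0$ shows that the two masses differ by at most $\delta$. After each measure is divided by its mass, the images differ by at most $2\delta/M$. We then center both measures by (2.1). This only enlarges $K$ and $R$ by fixed amounts.

Define
$$\varepsilon(\phi,\psi)=\|\psi_o-\phi_o\|+\|\psi_e-\phi_e\|\,\|\psi_e+\phi_e\| .$$
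By (2.1) and the identity
$$\cos\Delta\psi_e-\cos\Delta\phi_e=-2\sin\frac{\Delta(\psi_e+\phi_e)}2\,\sin\frac{\Delta(\psi_e-\phi_e)}2,\tag{3.11}$$
we have $\|H_\phi-H_\psi\|\le2\varepsilon(\phi,\psi)$. It therefore suffices to prove
$$\|F-G\|+\varepsilon(\phi,\psi)\le C\,\|H_\phi F-H_\psi G\|\tag{3.12}$$
when $F$ and $G$ are the transforms of centered probability measures.

**Step 2: a sequence of counterexamples.** If (3.12) fails, there are sequences with
$$\tau_k:=\|F_k-G_k\|+\varepsilon(\phi_k,\psi_k)>0,\qquad\|H_{\phi_k}F_k-H_{\psi_k}G_k\|=o(\tau_k).$$
We pass to subsequences freely. The locations, amplitudes and aberrations converge. Since $\tau_k$ is bounded, the limits satisfy $H_\phi F=H_\psi G$.

Corollary 2.2 and the centering give $F=G$. Hence $H_\phi=H_\psi$, and Lemma 3.5 gives $\psi\in\{\phi,\phi^*\}$. Replacing $\psi_k$ by its twin changes neither $H_{\psi_k}$ nor $\tau_k$, so we may assume that $\psi=\phi$.

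**Step 3: the rescaled limits.** By Lemma 3.2, $(F_k-G_k)/\tau_k$ converges locally uniformly in $\mathbb C^2$ to an exponential polynomial $T$, possibly zero. The centering gives $\nabla T(0)=0$.

We claim that
$$\frac{H_{\psi_k}-H_{\phi_k}}{\tau_k}\longrightarrow\mathcal H[Xe^{i\Delta\phi}]$$
uniformly, with $X$ as in Proposition 3.7, and that $X\ne0$ unless $\varepsilon(\phi_k,\psi_k)/\tau_k\to0$.

If $\phi_e\ne0$, then $\varepsilon(\phi_k,\psi_k)$ is comparable to $\|\psi_k-\phi_k\|$. The claim holds in case (A), with $\chi=\lim(\psi_k-\phi_k)/\tau_k$.

If $\phi_e=0$, the even parts of $\phi_k$ and $\psi_k$ tend to zero. Put $\chi=\lim(\psi_{k,o}-\phi_{k,o})/\tau_k$. By normalizing the two factors separately, we find even real polynomials $f,g$ such that
$$\frac{\Delta(\psi_{k,e}+\phi_{k,e})\,\Delta(\psi_{k,e}-\phi_{k,e})}{2\tau_k}\to\Delta f\,\Delta g,\qquad\frac{\varepsilon(\phi_k,\psi_k)}{\tau_k}\to\|\chi\|+2\|f\|\,\|g\| .$$
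By (2.1) and (3.11), the claim holds in case (B).

The definition of $\tau_k$ now shows that $T$ and $X$ are not both zero.

**Step 4: conclusion.** We have
$$H_{\phi_k}(F_k-G_k)-(H_{\psi_k}-H_{\phi_k})G_k=o(\tau_k).$$
Dividing by $\tau_k$ and passing to the limit gives $H_\phi T=\mathcal H[Xe^{i\Delta\phi}]F$. By Lemma 3.6 and Proposition 3.7, there is $t\in\mathbb R^2$ with $X=it\cdot(u-u')$ and $T=i(t\cdot\omega)F$. Since $\nabla T(0)=0$ and $F(0)=1$, we get $t=0$. Thus $T=X=0$, a contradiction. ∎

## 4. Stability of super-resolution under unknown aberrations

Throughout this section, $n\ge2$ and $\mathbf Y$ is generated by (1.1). The measure $\mu\in\mathcal M(n,R)$ has exactly $n$ sources, and $\phi\in\mathcal A(q,K)$. The positive constants $c,C$ depend only on $n,q,K,R$. We adapt the definitions of [1] as follows.

**Definition 4.1.** A measure $\hat\mu\in\mathcal M(n,R)$ is *$\sigma$-admissible* if $|H_\psi\mathcal F[\hat\mu]-\mathbf Y|<\sigma$ on the band for some $\psi\in\mathcal A(q,K)$.

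Given $\sigma$ and $m_{\min}$, each of the following limits is the infimum of the numbers $d$ such that the stated property holds for all such data with $d_{\min}\ge d$.

- $\mathcal D^{\rm ab}_{num}(n)$: every admissible measure has $n$ sources.
- $\mathcal D^{\rm ab}_{supp}(n)$: every admissible measure has a translate with exactly one source in each disc $|y-y_j|<d_{\min}/2$.

Translate an admissible measure $\hat\mu$ so that its centroid is that of $\mu$. Theorem 3.1 then gives
$$\|\mathcal F[\mu]-\mathcal F[\hat\mu]\|\le C\sigma.\tag{4.1}$$
This is admissibility in the aberration-free model of [1], at noise level $C\sigma$. Stability estimates for pairs of measures in that model can therefore be applied here. We derive the basic ones directly.

Identify $\mathbb R^2$ with $\mathbb C$. By (4.1) and Lemma 3.2,
$$\Big|\int P\,d(\mu-\hat\mu)\Big|\le C\sigma\tag{4.2}$$
for every monic complex polynomial $P$ of degree at most $2n-1$ whose roots lie in the two supports. List the sources of $\hat\mu$ as $\hat y_1,\dots,\hat y_{\hat n}$, with $\hat n\le n$ and repetitions allowed. Taking all the listed points and all $y_l$ with $l\ne j$ as roots gives
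$$a_j\prod_{l\ne j}|y_j-y_l|\prod_{l=1}^{\hat n}|y_j-\hat y_l|\le C\sigma,\qquad j=1,\dots,n.\tag{4.3}$$
This is a planar counterpart of the location-amplitude inequality in [1].

### 4.1 Stability of number detection

**Theorem 4.2.** *For $0<\sigma\le m_{\min}$,*
$$\frac c\Omega\Big(\frac\sigma{m_{\min}}\Big)^{\frac1{2n-2}}\le\mathcal D^{\rm ab}_{num}(n)\le\frac C\Omega\Big(\frac\sigma{m_{\min}}\Big)^{\frac1{2n-2}} .$$

*Proof.* If an admissible measure has fewer than $n$ sources, take $\hat n=n-1$. Some $y_j$ is at distance at least $d_{\min}/2$ from every $\hat y_l$. Then (4.3) gives $m_{\min}d_{\min}^{2n-2}\le C\sigma$, which is the upper bound.

For the lower bound we use divided differences, as in [6]. For real numbers $x_1<\dots<x_N$, the weights $w_j=\prod_{l\ne j}(x_j-x_l)^{-1}$ alternate in sign and annihilate the polynomials of degree at most $N-2$. Place the mass $\lambda|w_j|$ at $(\tau x_j,0)$. Let $\mu$ consist of the odd indices and $\hat\mu$ of the even ones. Choose $\lambda$ so that the smallest amplitude of $\mu$ is $m_{\min}$. Taylor's formula gives
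$$\|\mathcal F[\mu]-\mathcal F[\hat\mu]\|\le Cm_{\min}\tau^{N-1}.$$
Take $\tau=c(\sigma/m_{\min})^{1/(N-1)}$ with $c$ small. Both measures then lie in the allowed disc. Since $|H_0|\le1$, the measure $\hat\mu$ is admissible for $\mathbf Y=H_0\mathcal F[\mu]$. The choice $N=2n-1$, $x_j=j$ proves the lower bound. ∎

### 4.2 Stability of location and amplitude reconstruction

Let $\mathrm{SRF}=\pi/(\Omega d_{\min})$.

**Theorem 4.3.** *For $0<\sigma\le m_{\min}$,*
$$\frac c\Omega\Big(\frac\sigma{m_{\min}}\Big)^{\frac1{2n-1}}\le\mathcal D^{\rm ab}_{supp}(n)\le\frac C\Omega\Big(\frac\sigma{m_{\min}}\Big)^{\frac1{2n-1}} .$$
*If $d_{\min}$ is at least the right-hand side, every admissible measure has $n$ sources. After matching centroids and relabeling, it satisfies*
$$|\hat y_j-y_j|\le\frac C\Omega\,\mathrm{SRF}^{2n-2}\frac\sigma{a_j},\qquad|\hat a_j-a_j|\le C\,\mathrm{SRF}^{2n-1}\sigma.\tag{4.4}$$

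*Proof.* Write $d=d_{\min}$ and take $\hat n=n$. If the constant in the separation condition is large enough, (4.3) places a point $\hat y_l$ within $d/4$ of each $y_j$. These points are distinct, and we label them $\hat y_j$. All factors in the two products in (4.3), other than $|y_j-\hat y_j|$, are then at least $d/2$. This gives the first estimate in (4.4).

Next apply (4.2) to $P(y)=\prod_{l\ne j}(y-y_l)(y-\hat y_l)$. Its roots are at distance at least $d/2$ from $\hat y_j$. Therefore
$$\Big|\hat a_j-a_j\frac{P(y_j)}{P(\hat y_j)}\Big|\le\frac{C\sigma}{d^{2n-2}},\qquad\Big|\frac{P(y_j)}{P(\hat y_j)}-1\Big|\le\frac{C|y_j-\hat y_j|}d .$$
Since $d$ is bounded, the second estimate follows from the first.

For the lower bound, use the construction in the proof of Theorem 4.2 with the $N=2n$ points $1,2,\dots,2n-1,2n+3$. The support of $\hat\mu$ has diameter $(2n+1)\tau$. The union of the discs $|y-y_j|<d_{\min}/2$ has diameter $2n\tau$. So no translate of $\hat\mu$ lies in that union. ∎

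### 4.3 Stability of a sparsity-promoting reconstruction

Consider minimizing the number of sources of $\hat\mu$ subject to
$$|H_\psi\mathcal F[\hat\mu]-\mathbf Y|<\sigma\quad\text{on the band}.$$
The minimum is taken jointly over $\psi\in\mathcal A(q,K)$ and all nonzero positive discrete measures $\hat\mu$ supported in $|y|\le R/\Omega$. This problem does not use the value of $n$.

**Corollary 4.4.** *Under the hypotheses and the separation condition of Theorem 4.3, every minimizer has exactly $n$ sources. It satisfies (4.4) after translation and relabeling.*

*Proof.* The true pair $(\mu,\phi)$ is feasible. Hence a minimizer has at most $n$ sources and is admissible. ∎

**Remark.** If the true aberration is $\phi+\phi'$, with $\phi\in\mathcal A(q,K)$ and $\phi'$ any bounded measurable real function, then $\|H_{\phi+\phi'}-H_\phi\|\le2\|\phi'\|$. The upper bounds above then apply with $\sigma+2M\|\phi'\|$ in place of $\sigma$. Only the unmodeled remainder has to be counted as noise.

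## 5. Two-point resolution

### 5.1 Arbitrary continuous phase aberrations

Liu and Ammari apply their two-point formula to general instruments after inverse filtering [1, Section 4.4]. In our setting only the nominal transfer function $H_0$ can be divided out. This leads to the model
$$\mathbf Y=\frac{H_\phi}{H_0}\mathcal F[\mu]+\mathbf W,\qquad|\mathbf W(\omega)|<\sigma,\quad|\omega|\le\Omega,\tag{5.1}$$
where the quotient is extended to the edge by continuity. Near the cutoff, this noise assumption is stronger than the one in (1.1). Under it, their exact formula remains valid for every continuous aberration.

**Theorem 5.1.** *Consider (5.1) with an unknown continuous real $\phi$ and one or two positive sources. Declare two sources if*
$$|\mathbf Y(0)|-|\mathbf Y(\omega)|\ge2\sigma\quad\text{for some }\omega\text{ with }|\omega|=\Omega,$$
*and one source otherwise. This test is always correct for one source. For two sources with $\sigma/m_{\min}\le\frac12$, it is correct whenever*
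$$d_{\min}\ge\mathcal R:=\frac4\Omega\arcsin\sqrt{\frac\sigma{m_{\min}}}.$$
*No test is always correct at a smaller separation.*

*Proof.* The quotient $H_\phi/H_0$ is the mean of $e^{i\Delta\phi}$ over the lens. It equals $1$ at the origin. It has modulus $1$ at the edge, where the lens shrinks to a point. So for one source the tested difference is less than $2\sigma$.

For two sources with $d_{\min}\ge\mathcal R$, choose $\omega$ on the edge with $(y_1-y_2)\cdot\omega=\Omega\mathcal R\le\pi$. Then
$$|\mathcal F[\mu](\omega)|\le a_1+a_2-2m_{\min}+2m_{\min}\cos\frac{\Omega\mathcal R}2=a_1+a_2-4\sigma .$$
Hence the tested difference exceeds $2\sigma$.

If $d_{\min}<\mathcal R$, take $\phi=0$ and $a_1=a_2=m_{\min}$, as in [1]. Place one source of amplitude $m_{\min}(1+\cos\frac{\Omega d_{\min}}2)$ at the midpoint. The two Fourier transforms differ by at most $2m_{\min}\sin^2\frac{\Omega d_{\min}}4<2\sigma$. Their average is a valid measurement for both. ∎

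### 5.2 Unknown transmission

All the results above assume that the pupil transmits uniformly. The following explicit instance of the ambiguity noted in [12] shows that the transmission cannot be left unknown.

**Proposition 5.2.** *The unaberrated image of any two positive sources at distance $d$ equals the image of one source through a smooth complex pupil function $P$ on $\mathbb D$ with $\big||P|^2-1\big|\le\Omega d/2$.*

*Proof.* Let $M=a_1+a_2$ and
$$P(u)=M^{-1/2}\big(\sqrt{a_1}\,e^{iy_1\cdot u}+i\sqrt{a_2}\,e^{iy_2\cdot u}\big).$$
Then $\big||P(u)|^2-1\big|\le|\sin((y_1-y_2)\cdot u)|\le d$, which is the stated bound for $\Omega=2$. The sum of the cross terms in $P(v+\frac\omega2)\overline{P(v-\frac\omega2)}$ is odd in $v$, so it integrates to zero over the lens. Hence
$$M\,\mathcal H\big[P(u)\overline{P(u')}\big]=H_0\mathcal F[\mu].$$
The left-hand side is the image of $M\delta_0$ through $P$. ∎

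## Appendix A. Proof of Lemma 3.4

Rotate so that $p=(1,0)$, and write $u=(x,y)$ and $\epsilon=1/r$. Then
$$\phi(r\theta+u)-\phi(u)=\phi(r\theta)+\kappa r^{q-1}\Psi(\epsilon,u),$$
where $\Psi$ is a real polynomial with $\Psi(0,u)=x$. We first make $\Psi$ affine by a change of variables that preserves the disc. The functions defining this change are holomorphic for small $\epsilon$ and real for real arguments.

Use $\tilde x=\Psi$ and $y$ as coordinates on a large polydisc. In them, $x^2+y^2-1=\tilde x^2+y^2-1+O(\epsilon)$. By Rouché's theorem, for $|\tilde x|\le2$ this function has exactly two zeros in $|y|<3$. Their symmetric functions are holomorphic. So the circle is given by
$$(y-y_0(\epsilon,\tilde x))^2=D(\epsilon,\tilde x),\qquad y_0=O(\epsilon),\quad D=1-\tilde x^2+O(\epsilon).$$
The function $D$ has two simple zeros $c_0(\epsilon)\pm c_1(\epsilon)$, with $c_0(0)=0$ and $c_1(0)=1$. Put $\xi_1=(\tilde x-c_0)/c_1$. Then $D=(1-\xi_1^2)U^2$ with a holomorphic $U=1+O(\epsilon)$. Put $\xi_2=(y-y_0)/U$.

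The map $u\mapsto\xi$ is the identity at $\epsilon=0$. For small real $\epsilon$ it maps $\mathbb D$ diffeomorphically onto itself, and $\Psi=c_0+c_1\xi_1$. Therefore
$$S_\pm=\phi(r\theta)+\kappa r^{q-1}(c_0\pm c_1),\qquad z=i\kappa r^{q-1}c_1 .$$
This proves the first assertions.

Changing variables and integrating in $\xi_2$, we find that the integral in (3.3) equals
$$r^\ell e^{i(S_++S_-)/2}\int_{-1}^1\sqrt{1-\xi_1^2}\;g(\epsilon,\xi_1)\,e^{z\xi_1}\,d\xi_1.\tag{A.1}$$
Only the part of the amplitude that is even in $\xi_2$ contributes. Hence $g$ is holomorphic near $\{0\}\times[-1,1]$, and $g(0,\pm1)=2b(\pm p)$. The equality holds for large real $r$, and by analyticity for all large complex $r$.

Write $g=g_0+g_1\xi_1+(1-\xi_1^2)g_2$, where $g_0\pm g_1=g(\epsilon,\pm1)$. Two integrations by parts show that the last term contributes $O(|z|^{-2}e^{|\operatorname{Re}z|})$ to the integral in (A.1). The first two terms contribute $\pi(g_0I_1(z)+g_1I_2(z))/z$, where $I_1,I_2$ are the modified Bessel functions. Their classical asymptotics give, uniformly in $\arg z$,
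$$\int_{-1}^1\sqrt{1-\xi_1^2}\,g\,e^{z\xi_1}d\xi_1=\sqrt{\frac\pi2}\sum_\pm(\pm z)^{-3/2}e^{\pm z}g(\epsilon,\pm1)+O\big(|z|^{-2}e^{|\operatorname{Re}z|}\big).$$
Substituting this into (A.1) proves (3.3). ∎

## References

1. P. Liu and H. Ammari, A mathematical theory of super-resolution and two-point resolution, arXiv:2211.15208.
2. J. W. Goodman, *Introduction to Fourier Optics*, 3rd ed., Roberts & Company, 2005.
3. D. L. Donoho, Superresolution via sparsity constraints, *SIAM J. Math. Anal.* 23 (1992).
4. D. Batenkov, G. Goldman and Y. Yomdin, Super-resolution of near-colliding point sources, *Inf. Inference* 10 (2021).
5. P. Liu and H. Zhang, Mathematical theory of computational resolution limit in multi-dimensions, arXiv:2103.11632.
6. P. Liu, Y. He and H. Ammari, A mathematical theory of resolution limits for super-resolution of positive sources, arXiv:2211.13541.
7. W. Huang, K. Li and P. Liu, Generalized Hankel/Toeplitz matrix for array signal processing, arXiv:2609.03325.
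8. X. He, P. Liu and J. Wang, Two-point resolution in spectral super-resolution, arXiv:2605.04601.
9. Y. Chi, Guaranteed blind sparse spikes deconvolution via lifting and convex optimization, *IEEE J. Sel. Top. Signal Process.* 10 (2016).
10. J. Chen, W. Gao, S. Mao and K. Wei, Vectorized Hankel lift: a convex approach for blind super-resolution of point sources, arXiv:2008.05092.
11. V. Debarnot and P. Weiss, Blind inverse problems with isolated spikes, arXiv:2111.02093.
12. Q. Lian, J. Zhu and L. Cao, Quantum limits of blind superresolution imaging, arXiv:2610.28089.
13. R. A. Gonsalves, Phase retrieval and diversity in adaptive optics, *Opt. Eng.* 21 (1982).
14. J. T. Foley and R. R. Butts, Uniqueness of phase retrieval from intensity measurements, *J. Opt. Soc. Am.* 71 (1981).
15. R. G. Lane and R. H. T. Bates, Automatic multidimensional deconvolution, *J. Opt. Soc. Am. A* 4 (1987).
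16. R. C. Jennison, A phase sensitive interferometer technique for the measurement of the Fourier transforms of spatial brightness distributions of small angular extent, *Mon. Not. R. Astron. Soc.* 118 (1958).
17. F. Martinache, Kernel phase in Fizeau interferometry, *Astrophys. J.* 724 (2010).
18. P. Heinrich and J. Kahn, Strong identifiability and optimal minimax rates for finite mixture estimation, *Ann. Statist.* 46 (2018).
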